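# Protein Aggregation Can Break the Bang-Bang Principle for Fast-Binding Stabilizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially folded proteins are natural targets for chemical stabilizers, and they are also prone to aggregation. For three-state folding coupled to sequential elongation up to size $n$, Wang, Peng, Jia and Hong stated that the optimal addition of stabilizers is Bang-Bang, and left the number of switches open. Here we prove that this statement fails and that the number can be infinite. For every $n\ge3$ and all positive folding and aggregation rate constants, there is an open set of the remaining parameters on which every globally optimal strategy uses intermediate addition rates and switches infinitely often.

The result follows from a phase diagram. We establish it for high protein concentration, fast binding, a large maximal addition rate, and a terminal time that is long for aggregation but short for folding. As the stabilizer tolerance increases, the optimal strategy passes from no treatment, to a late titration with infinitely many switches, to a single early pulse. The two boundary tolerances are excluded. For $n=2$ we prove a corresponding failure for fast binding, under an explicit inequality on the dimer dissociation rate which cannot be made non-strict.

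## 1. Introduction

A small molecule that binds a folding intermediate can enlarge the population of that state. The same intermediate often assembles into oligomers and fibrils, a process associated with many misfolding diseases [1]. A theory of stabilizer dosing therefore has to account for the competition between binding and aggregation.

Wang, Peng, Jia and Hong [2] formulated stabilizer addition as an optimal control problem. For two-state folding they arrived at the Early-stage strategy, in which the stabilizer is added at the maximal rate and then stopped. In Section 4.3 and Appendix F of their paper they included aggregation, stated that the optimal strategy remains Bang-Bang, and left the study of multiple switches to future work. Their argument does not exclude singular intervals, on which the switching function vanishes identically.

Optimal control has also been applied to aggregation inhibitors by Michaels, Weber and Mahadevan [3] and by Wang et al. [4]. Coron, Gabriel and Shang [5] found singular optimal controls in a linear model of prion amplification. In those models the control modifies reaction rates directly. In [2] it feeds a ligand which must first bind, and this extra step produces singular arcs of second order.

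Such arcs are classically associated with an accumulation of switches, called chattering or the Fuller phenomenon [6–8]. The closest precedent is due to Ledzewicz and Schättler [9], who showed that pharmacokinetics raises the order of a singular arc from one to two in a model of tumor therapy. Chattering also appears in microbial production [10]. Local calculations of this kind do not by themselves decide whether a global optimizer ever reaches a singular arc.

In this study we decide that question for the aggregation model of [2]. We first use the conservation of the Hamiltonian to determine the structure of the optimizers for instantaneous binding. We then prove that, for large finite binding rates, the true optimizers lie exactly on singular arcs. Together these steps give a phase diagram that includes both the failure and the validity of the Early-stage strategy.

## 2. Methods

### 2.1. Kinetic model for folding, aggregation and stabilization

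We use the in-vitro model of [2, Eqs. (2), (15), (16)]:

$$
\mathrm U\underset{k_{ui}^-}{\overset{k_{ui}^+}{\rightleftharpoons}}\mathrm I\underset{k_{if}^-}{\overset{k_{if}^+}{\rightleftharpoons}}\mathrm F,\qquad
\mathrm I+\mathrm S\underset{k_{is}^-}{\overset{k_{is}^+}{\rightleftharpoons}}\mathrm{IS},\qquad
\mathrm I+\mathrm I_j\underset{k_e^-}{\overset{k_e^+}{\rightleftharpoons}}\mathrm I_{j+1}\quad(1\le j<n).
$$

Here $\mathrm I_1=\mathrm I$. Initially $[\mathrm U]=P$ and all other concentrations vanish. The stabilizer S is added at a measurable rate $0\le u\le u_{\max}$. For a tolerance $w=w_{Tol}>0$, the objective is to minimize

$$
J[u]=-w\,([\mathrm I]+[\mathrm{IS}])(T)+\int_0^Tu\,dt .
$$

Throughout, "optimal" means globally optimal.

We measure time in units of $\delta=(k_e^+k_{ui}^+P)^{-1/2}$ and concentration in units of $k_{ui}^+P\delta$. The dimensionless parameters are

$$
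\theta=\frac T\delta,\qquad m=\frac{u_{\max}}{k_{ui}^+P},\qquad \kappa=\frac{k_{is}^+}{k_e^+},\qquad
\mathbf k=(\alpha^\pm,\beta^\pm,\gamma,\nu)=\delta\,(k_{ui}^\pm,k_{if}^\pm,k_e^-,k_{is}^-).
$$

For fixed rate constants, $\mathbf k\to0$ as $P\to\infty$.

Let $c_j,c_F,c_U,s,b$ be the scaled values of $[\mathrm I_j]$, $[\mathrm F]$, $[\mathrm U]-P$, $[\mathrm S]$, $[\mathrm{IS}]$. Put $x=c_1$ and $X=(c_1,\dots,c_n,c_U,c_F)$. The kinetic equations become

$$
\dot X=f(X)-v\,e_1,\qquad \dot s=u-v,\qquad \dot b=v,\qquad v=\kappa xs-\nu b, \tag{1}
$$

with zero initial data and $0\le u\le m$. Writing $G_j=xc_j-\gamma c_{j+1}$ for $j<n$ and $G_n=0$, we have

$$
\begin{aligned}
f_U&=-1-\alpha^+c_U+\alpha^-x, & f_F&=\beta^+x-\beta^-c_F,\\
f_j&=G_{j-1}-G_j\quad(2\le j\le n),\qquad & f_1&=-f_U-f_F-G_1-\textstyle\sum_{j<n}G_j .
\end{aligned}
$$

Minimizing $J$ is equivalent to maximizing

$$
\Pi[u]=(x+b)(\theta)-\frac Aw=y(\theta)-\lambda A,
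$$

where $A=\int_0^\theta u\,dt$ is the dose, $y=x-s$, and $\lambda=1/w-1$.

### 2.2. Steady-state analysis and the effective folding index

Instantaneous binding leads to the *reduced system*

$$
\dot y=f_1(X)-u,\qquad x=y_+:=\max(y,0),\qquad \dot X_i=f_i(X)\quad(i\ne1). \tag{2}
$$

When $\mathbf k=0$, it contains a closed system for $Y=(y,c_2,\dots,c_{n-1})$:

$$
\dot y=1-2x^2-xN-u,\qquad \dot c_j=x(c_{j-1}-c_j),\qquad N=\sum_{j=2}^{n-1}c_j . \tag{3}
$$

Its untreated steady state is $Y_*=n^{-1/2}(1,\dots,1)$. For solutions of (3) starting at $Y_*$, define

$$
\lambda_n=\sup\frac{y(t)-n^{-1/2}}{\int_0^tu},\qquad EFI_n=\frac1{1+\lambda_n}. \tag{4}
$$

The supremum is over $t>0$ and bounded $u\ge0$ with positive integral. The number $EFI_n$ depends only on $n$. It plays the role of the effective folding index of [2].

### 2.3. Types of strategies

A strategy is *Early-stage* if $u=m$ up to some positive time and $u=0$ afterwards. For an optimal strategy, this time is the optimal switching time (OST).

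A *titration interval* is an interval of positive length on which $0<u<m$ almost everywhere. A strategy with such an interval is not Bang-Bang.

A strategy *chatters* at $t_*$ if a one-sided neighborhood of $t_*$ contains infinitely many alternating intervals with $u=m$ and $u=0$, accumulating at $t_*$.

## 3. Results

### 3.1. Phase diagram for the optimal strategy

**Theorem 1.** *Let $n\ge3$. Then $0<EFI_n<1$. Fix $\eta\in(0,1)$ and a tolerance $w\notin\{EFI_n,1\}$. For every sufficiently large $\theta$, and then every sufficiently large $m$, there is $\varepsilon>0$ such that the following holds whenever $\kappa>1/\varepsilon$ and $|\mathbf k|<\varepsilon$.*

**(I)** *If $w<EFI_n$, the only optimal strategy is $u\equiv0$.*

**(II)** *If $EFI_n<w<1$, every optimal strategy has these properties:*

- *it vanishes on $[0,\theta-L]$, where $L$ depends only on $n$ and $w$;*
- *its dose is positive, and a fraction at least $1-\eta$ of it is delivered on titration intervals;*
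- *it chatters at some time in $(0,\theta)$.*

*Moreover, every Early-stage strategy is strictly worse than no treatment.*

**(III)** *If $w>1$, every optimal strategy is Early-stage, with $0<OST<\theta$.*

*The conclusions persist when $(\theta,m,w)$ is changed by less than $\varepsilon$.*

The proof is in Appendix D. The condition on $\mathbf k$ can always be met by increasing $P$, so no choice of protein rate constants avoids phase (II).

**Corollary.** *For every $n\ge3$ and all positive $k_{ui}^\pm,k_{if}^\pm,k_e^\pm$, there is a nonempty open set of positive parameters $(k_{is}^\pm,P,T,u_{\max},w)$ on which every optimal strategy has a titration interval and switches infinitely often.*

### 3.2. Titration rate and optimal switching time

The proof also describes both treatments in the limit $\kappa\to\infty$, $\mathbf k\to0$. Let $p_j$ be the adjoint state of $c_j$. Then $d_j=p_1+p_j-p_{j+1}$ is the loss of payoff caused by the $j$th association step.

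In phase (II), the quantity $x^2d_1$ is a positive constant during titration, and

$$
u=1-2x^2-xN-\frac{x^2d_2}{2d_1},\qquad d_2<0 . \tag{5}
$$

Thus forming a dimer is harmful, while elongating an existing dimer is beneficial, because it brings the oligomer closer to the size at which it stops consuming monomers. The first rate is quadratic in $x$ and the second is linear. This is why an intermediate monomer concentration is best.

In phase (III), let $x^0$ be the untreated solution of (3) starting from zero. Every limit point of the OST has the form

$$
OST=\frac{\theta-t_w}{m},\qquad t_w\in\operatorname*{arg\,max}_{0\le t\le\theta}\Big\{x^0(t)-\Big(1-\frac1w\Big)t\Big\}. \tag{6}
$$

### 3.3. Aggregation limited to dimers

For $n=2$, reversible folding can take the place of elongation. Put

$$
\bar k=\frac{k_{ui}^-k_{ui}^++k_{if}^+k_{if}^-}{k_{ui}^-+k_{if}^+},
$$

which is a weighted mean of the rates of return from U and F to I.

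**Theorem 2.** *Let $n=2$.*

1. *Fix positive $k_{ui}^\pm,k_{if}^\pm,k_e^\pm,k_{is}^-$ with $k_e^-<\bar k$. For every sufficiently large $P$ there are $T$, $u_{\max}$ and $w>1$ such that, for all sufficiently large $k_{is}^+$, every optimal strategy has a titration interval and chatters at both of its ends.*
2. *For suitable positive parameters, this behavior occurs with arbitrarily large $w$.*
3. *If $k_e^-=k_{ui}^+=k_{if}^-$, so that $k_e^-=\bar k$, then for all values of the other parameters every optimal strategy is zero or Early-stage.*

The proof is in Appendix E.

## 4. Discussion

### 4.1. Treatment below unit tolerance

For $w<1$, a stabilizer molecule costs more than the value of the one protein molecule it can bind. Accordingly, all the effective folding indices computed in [2] exceed one. The inequality $EFI_n<1$ shows that, with aggregation, a stabilizer can preserve more than one intermediate per molecule added. In the regime of Theorem 1, this gain requires late addition.

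### 4.2. Scope of the results

The thresholds on $\theta,m,\kappa$ and $P$ are not explicit, and the tolerances $w=EFI_n$ and $w=1$ are not covered. Phase (II) may be narrow: for $n=3$ our explicit estimate is $EFI_3<0.987$. Theorem 2 shows, however, that titration is not confined to tolerances near one.

We do not claim uniqueness of nonzero optimal strategies. For $n\ge3$, chattering is proved at the entrance to one singular interval. The remaining dimer cases with $k_e^-\ge\bar k$ are left open.

## 5. Conclusion

In the folding and elongation model of [2], optimal strategies need not be Bang-Bang and may switch infinitely often. For $n\ge3$, this happens for all positive folding and aggregation rate constants, on an open set of the other parameters. In the fast-binding, aggregation-dominated regime of Theorem 1, the tolerances $EFI_n$ and $1$ separate no treatment, late titration and Early-stage addition.

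## Appendix A. Optimal control problem and the fast-binding limit

### A.1. Necessary conditions

Below, $C$ and $c$ denote positive constants independent of $\kappa$. Nonnegativity of concentrations and mass conservation give

$$
x+b+c_F+\sum_{j\ge2}jc_j=-c_U\le t,\qquad s\le m\theta,\qquad 1+\alpha^+c_U\ge e^{-\alpha^+t}.
$$

In particular $f_1\ge c-Cx$, and $x>0$ for $t>0$. Since (1) is affine in $u$, optimal strategies exist by weak-* compactness.

For any strategy, let $(p,p_s,p_b)$ be the adjoint states of $(X,s,b)$, with terminal value $(e_1,0,1)$. Put $\phi=p_s-1/w$ and $q=p_1+p_s-p_b$. The Hamiltonian is $H=p\cdot f-vq+u\phi$, and

$$
\dot p=-Df^{\mathsf T}p+\kappa sq\,e_1,\qquad \dot p_b=-\nu q,\qquad \dot\phi=\kappa xq,\qquad \dot q=g+\Lambda q. \tag{A.1}
$$

Here $q(\theta)=0$, $\Lambda=\kappa(x+s)+\nu$, and

$$
g=-p\cdot\partial_xf=2xd_1+\sum_{j=2}^{n-1}c_jd_j+\alpha^-(p_1-p_U)+\beta^+(p_1-p_F). \tag{A.2}
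$$

The switching function $\phi$ is the gradient of $\Pi$ with respect to $u$. Pontryagin's principle for autonomous problems with a free endpoint [11] takes the following form.

**Lemma 1.** *Along an optimal strategy, $u\phi=m\phi_+$ almost everywhere, and $p\cdot f-vq+m\phi_+$ is constant.*

### A.2. The fast-binding limit

When the terminal time varies, we extend states and adjoint states as constants, and controls by zero.

**Lemma 2.** *Consider a sequence of problems and admissible strategies with $\kappa\to\infty$, along which $\mathbf k$ converges and $\theta,m,w$ have positive limits. Then*

$$
|v|+\kappa xs+|p|\le C,\qquad \Lambda\ge c\min(\kappa t,\kappa^{1/2}),\qquad |q|\le C\kappa^{-1/2}. \tag{A.3}
$$

*Along a subsequence, $u$ converges weak-\* and $X,s,p,\phi$ converge uniformly. The limit solves (2), and $\phi=-p_1-\lambda$. Its adjoint state is Lipschitz with $|\dot p|\le C|Df||p|$, and*

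$$
\dot p_i=-p\cdot\partial_if\quad(i\ne1),\qquad \dot p_1=g\ \text{ on }\{y>0\},\qquad \dot p_1=0\ \text{ on }\{y<0\}.
$$

*If the strategies are optimal, the limit maximizes $\Pi$ for (2), satisfies $u\phi=m\phi_+$, and conserves $H=p\cdot f+m\phi_+$.*

*Proof.* The equation

$$
\dot v=\kappa s(f_1-v)+\kappa x(u-v)-\nu v \tag{A.4}
$$

gives $|v|\le\max(m,\sup|f_1|)$. Hence $\kappa xs\le C$ and $x=y_++O(\kappa^{-1/2})$. Next,

$$
\tfrac d{dt}(x+s)\ge c-C(x+s)-\tfrac\kappa2(x+s)^2,
$$

which gives the bound on $\Lambda$.

In backward time, $p_1$ relaxes toward $p_1-q$ at rate $\kappa s$, with forcing $-g$, while $p_1-q$ relaxes toward $p_1$ at rate $\kappa x+\nu$. The relaxation terms cannot increase $\max(|p|_\infty,|p_1-q|)$, so Gronwall's inequality bounds $p$. The formula

$$
q(t)=-\int_t^\theta g(t')\,e^{-\int_t^{t'}\Lambda}\,dt' \tag{A.5}
$$

now proves (A.3).

Since $\frac d{dt}|q|\ge\Lambda|q|-|g|$, we have

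$$
|p_1(t_2)-p_1(t_1)|\le2\int_{t_1}^{t_2}|g|\,dt+C\kappa^{-1/2}.
$$

The other components of $p$, as well as $X$ and $s$, are uniformly Lipschitz. This gives a convergent subsequence and the bound on the limiting $\dot p$. As $q\to0$ and $p_b\to1$, the limit satisfies $\phi=-p_1-\lambda$.

The equation $\dot y=f_1-u$ is exact and passes to the limit. On compact subsets of $\{y>0\}$, $\kappa s$ is bounded. On compact subsets of $\{y<0\}$, $\kappa x$ is bounded. So (A.1) gives the limiting adjoint equations.

Solutions of (2) are unique. Hence the payoff of any fixed comparison strategy, truncated to be admissible, converges to its reduced payoff. Optimality therefore passes to the limit, as do the identities of Lemma 1. ∎

We call a limit of optimal strategies, together with its states and adjoint states, a *limit extremal*.

## Appendix B. Exact titration and chattering at finite binding rates

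Where $d_1\neq0$, define the smooth function

$$
\omega(X,p)=\frac{\nabla_Xg\cdot f-\nabla_pg\cdot Df^{\mathsf T}p}{2d_1}.
$$

Since $\partial_xg=2d_1$, the full system satisfies

$$
\dot g=2d_1(\omega-v)+\kappa sq\,\partial_{p_1}g. \tag{B.1}
$$

A limit extremal satisfies

$$
\ddot\phi=-\dot g=2d_1(u-\omega)\qquad\text{a.e. on }\{y>0\}. \tag{B.2}
$$

Call $t\in(0,\theta)$ *regular* for a limit extremal if $y>0$, $d_1>0$ and $0<\omega<m$ at $t$. Within an interval of regular times, the zero set of $\phi$ is connected. Indeed, by (B.2), a positive arch between two zeros would be convex and a negative arch would be concave.

**Lemma 3.** *Let optimal strategies converge to a limit extremal as in Lemma 2, and let $\mathcal I$ be a compact interval of regular times.*

(a) *Suppose that the limiting $\phi$ vanishes on $\mathcal I$, and let $\mathcal I'$ be a nondegenerate compact interval in its interior. Far enough along the sequence, $\phi\equiv0$ on $\mathcal I'$.*

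(b) *Far enough along the sequence, $0<u<m$ almost everywhere on $\mathcal I\cap\{\phi=0\}$. If a maximal nondegenerate interval of zeros of $\phi$ has an endpoint in the interior of $\mathcal I$, the strategy chatters there.*

Part (b) is a version of the classical junction obstruction [7]. Part (a) draws on the ideas of energy methods for compactly supported solutions of fourth-order equations [12] and of finite-time Lyapunov inequalities [13].

*Proof of (a).* Put $\epsilon=1/\kappa$. On a slightly larger interval, $x\ge c$. Thus $\kappa s=O(1)$ on $\mathcal I$, and $q=O(\epsilon)$ there by (A.5). The functions $x,d_1,\omega$ have uniformly bounded derivatives on $\mathcal I$. Introduce

$$
z_1=\frac{x^2\phi}{2d_1\epsilon^2},\qquad z_2=\frac{x^2q}{2d_1\epsilon^2},\qquad z_3=\frac{xg}{2d_1\epsilon},\qquad z_4=v-\omega,
$$

and let a prime denote the fast derivative $(\epsilon/x)\,d/dt$. By (A.1), (A.4) and (B.1),

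$$
\begin{aligned}
z_1'&=z_2+O(\epsilon|z_1|), & z_2'&=z_2+z_3+O(\epsilon|z_2|),\\
z_3'&=-z_4+O(\epsilon|z_3|+\epsilon^2|z_2|),\qquad & z_4'&=-z_4+u-\omega+O(\epsilon).
\end{aligned}
$$

The limits of $\phi$ and $g$ vanish on $\mathcal I$. Hence, uniformly,

$$
\epsilon^2z_1\to0,\qquad \epsilon z_2=O(1),\qquad \epsilon z_3\to0,\qquad z_4=O(1). \tag{B.3}
$$

The maximum condition and regularity give $z_1(u-\omega)\ge c|z_1|$.

Set $D=|z_1|+z_2^2+z_3^2$ and

$$
V_0=z_1(z_4-z_3)+z_2z_3+\tfrac12z_2^2,\qquad
V_1=\frac{z_1z_2}{(z_1^2+|z_2|^{8/3})^{1/4}},\qquad V_2=-z_3z_4^3 .
$$

Differentiation and (B.3) give

$$
V_0'=z_1(u-\omega)+z_2^2+z_2z_3+z_3^2+o(1)D\ge cD .
$$

The function $V_1$, extended by zero at the origin, is $C^1$. It satisfies $|\partial_2V_1|\le|z_1|^{1/2}$, $|z_1\partial_1V_1|\le|z_1|^{1/2}|z_2|$, and

$$
z_2\,\partial_1V_1\ge\frac{z_2^2}{2(z_1^2+|z_2|^{8/3})^{1/4}}\ge\tfrac13\big(|z_2|^{4/3}-|z_1|\big).
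$$

Using also the boundedness of $z_4$ and $z_4'$, we obtain

$$
V_1'\ge\tfrac13|z_2|^{4/3}-CD,\qquad V_2'\ge z_4^4-C(|z_2|+|z_3|)z_4^2\ge\tfrac12z_4^4-CD .
$$

For a small fixed $a>0$, the function $V=V_0+a(V_1+V_2)$ therefore satisfies $V'\ge cW$, where $W=D+|z_2|^{4/3}+z_4^4$.

The bounds $|z_1|\le W$, $|z_2|\le W^{3/4}$, $|z_3|\le W^{1/2}$ and $|z_4|\le W^{1/4}$ give $|V|\le C(W^{5/4}+W^{3/2})$. Consequently

$$
V'\ge c\min\big(|V|^{4/5},|V|^{2/3}\big).
$$

Suppose that $V\ne0$ at a point of $\mathcal I'$. Follow the solution to an end of $\mathcal I$, forward if $V>0$ and backward if $V<0$. This takes fast time at least $c/\epsilon$, and $|V|$ increases throughout. Since

$$
\int_0^{r}\frac{d\xi}{\min(\xi^{4/5},\xi^{2/3})}\le5+3r^{1/3},
$$

we reach $|V|\ge c\epsilon^{-3}$. But (B.3) gives $\epsilon^3V\to0$ uniformly. Thus $V\equiv0$ on $\mathcal I'$, which forces $W\equiv0$ and $\phi\equiv0$.

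*Proof of (b).* Put $\zeta=-\dot g/(2d_1)$, which is absolutely continuous by (B.1). Differentiating (B.1) and using (A.4) gives the chain

$$
\dot\phi=\kappa xq,\qquad \dot q-\Lambda q=g,\qquad \dot g=-2d_1\zeta,\qquad
\dot\zeta=\kappa x(u-\omega)+O(1+\kappa|q|+\kappa|\zeta|). \tag{B.4}
$$

The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Hence $q=g=\zeta=\dot\zeta=0$ almost everywhere on $\{\phi=0\}$. There $u=\omega+O(1/\kappa)\in(0,m)$.

At an endpoint $t_*$ as in the statement, $\phi=q=g=\zeta=0$. For large $\kappa$ and $t$ near $t_*$, the derivative $\dot\zeta$ therefore has the sign of $\phi$ almost everywhere.

Suppose that $\phi\ge0$ on an outer one-sided neighborhood of $t_*$. Four successive integrations of (B.4) from $t_*$ give $\phi\le0$ there. So $\phi$ vanishes there, contrary to maximality. The case $\phi\le0$ is symmetric. Thus $\phi$ takes both signs arbitrarily close to $t_*$, and the strategy chatters. ∎

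## Appendix C. Steady state of the aggregation kinetics

In Appendices C and D, $n\ge3$ and the limiting value of $\mathbf k$ is zero. Then $p_n=p_U=p_F=0$ in the limit. Solutions of (3) that start at $0$ or $Y_*$ and receive a dose at most $A_0$ remain in $\mathcal K=[-A_0,1]\times[0,1]^{n-2}$.

### C.1. Stability

In the time $\tau=t/\sqrt n$, the linearization at $Y_*$ is

$$
\frac{d\xi_1}{d\tau}=-(n+2)\xi_1-\sum_{j=2}^{n-1}\xi_j,\qquad \frac{d\xi_j}{d\tau}=\xi_{j-1}-\xi_j . \tag{C.1}
$$

An eigenvalue $z$ with $\operatorname{Re}z\ge0$ would satisfy $z+n+2=-\sum_{i=1}^{n-2}(1+z)^{-i}$. Comparing moduli shows that this is impossible. So $Y_*$ is exponentially stable.

It also attracts every untreated solution from $\mathcal K$. Indeed, $\dot y\ge1-2x^2-(n-2)x$ gives $\underline x:=\liminf x>0$. Put $\bar x=\limsup x$. Successively, all limit values of $c_2,\dots,c_{n-1}$ lie in $[\underline x,\bar x]$. Taking times at which $\dot x\to0$ and $x\to\bar x$, respectively $x\to\underline x$, we get

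$$
2\bar x^2+(n-2)\bar x\underline x\le1\le2\underline x^2+(n-2)\underline x\bar x .
$$

Thus $\bar x=\underline x=n^{-1/2}$. By stability and compactness, the attraction is uniform on $\mathcal K$.

**Lemma 4.** *For doses $A\le A_0$, the following bounds hold with constants depending only on $n$ and $A_0$.*

(a) *Every limit in Lemma 2 satisfies $|p(t)|\le Ce^{-c(\theta-t)}$.*

(b) *Every solution of (3) starting at $Y_*$ satisfies $|Y-Y_*|\le CA$.*

*Proof.* Fix a small neighborhood $\mathcal N$ of $Y_*$. Uniform attraction and Gronwall's inequality provide $L_0,a_0>0$ such that $Y(t)\in\mathcal N$ whenever $t\ge L_0$ and $\int_{t-L_0}^tu\le a_0$. By Fubini's theorem, the total time spent outside $\mathcal N$ is at most $L_0+A_0L_0/a_0$.

Choose a Hilbert norm in which the linearization is strictly dissipative. In the dual norm, $p$ decays exponentially in backward time while $Y\in\mathcal N$, and otherwise grows at a bounded rate. This proves (a). Similarly,

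$$
\tfrac d{dt}\|Y-Y_*\|\le C\,\mathbf 1_{\{Y\notin\mathcal N\}}\|Y-Y_*\|+Cu,
$$

which proves (b). ∎

### C.2. Bounds on the effective folding index

The ratio in (4) is at most one for doses larger than one. It is bounded for smaller doses by Lemma 4(b). So $\lambda_n<\infty$.

Let $R(t)=\xi_1(t/\sqrt n)$, where $\xi$ solves (C.1) with $\xi(0)=e_1$. Small, short pulses show that

$$
\lambda_n\ge-R(t)\qquad\text{for all }t\ge0. \tag{C.2}
$$

If $\xi_1$ were always nonnegative, then every $\xi_j$ would be nonnegative, and $\xi_2\ge ce^{-\tau}$ for $\tau\ge1$. It would follow that

$$
\frac d{d\tau}\big(e^{(n+2)\tau}\xi_1\big)\le-ce^{(n+1)\tau},
$$

a contradiction. Hence $\lambda_n>0$ and $0<EFI_n<1$.

For $n=3$, we have $\xi_1=e^{-3\tau}\big(\cosh\sqrt3\tau-\frac2{\sqrt3}\sinh\sqrt3\tau\big)$. Its value at $\tau=1.14$ is below $-0.0133$, so $EFI_3<0.987$.

## Appendix D. Proof of the phase diagram

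If no $\varepsilon$ as in Theorem 1 existed, there would be a sequence of counterexamples with $\kappa\to\infty$, $\mathbf k\to0$, and $(\theta,m,w)$ tending to the chosen values. We pass to a limit extremal and show that the conclusions hold far enough along the sequence. We always take $m\ge3$.

For a limit extremal,

$$
H=p_1-x^2d_1-x\sum_{j=2}^{n-1}c_jd_j+m\phi_+ .
$$

With the constant $\mu=H+\lambda$, this becomes the key identity

$$
xg=x^2d_1+m\phi_+-\phi-\mu . \tag{D.1}
$$

We also have $\dot p_j=xd_j$ for $2\le j<n$. For these $j$, put $r_j=p_{j+1}-p_j$, and put $r_n=p_1$. Then

$$
-\dot r_j=x(r_{j+1}-r_j),\qquad r_j(\theta)=0\qquad(2\le j<n). \tag{D.2}
$$

Finally, differentiating (A.2) on $\{y>0\}$ and telescoping the sum gives

$$
\dot g=2d_1\dot x+(4x+N)g-x^2d_2,\qquad
\omega=f_1+\frac{(4x+N)g-x^2d_2}{2d_1}. \tag{D.3}
$$

### D.1. No treatment

First let $w<1$, so that $\lambda>0$. Since $y\le1$ and $\Pi[0]\ge0$, every reduced strategy at least as good as zero has $A\le1/\lambda$. Apply Lemma 4(a) with $A_0=2/\lambda$. There is $L=L(n,w)$ such that

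$$
\phi\le-\lambda/2\qquad\text{on }[0,\theta-L]. \tag{D.4}
$$

Moreover, $|p|\le C$ independently of $\theta$ and $m$. A limit extremal is thus untreated until $\theta-L$. Hence $Y(\theta-L)\to Y_*$ as $\theta\to\infty$, uniformly in $m$ and in the extremal.

Now suppose that $\lambda>\lambda_n$. By (4), continuous dependence and optimality,

$$
n^{-1/2}+o(1)=\Pi[0]\le\Pi[u]\le n^{-1/2}+(\lambda_n-\lambda)A+o(1).
$$

So $A\to0$, and $Y\to Y_*$ uniformly on $[\theta-L,\theta]$. On that interval, (C.2) gives

$$
\phi(t)=-R(\theta-t)-\lambda+o(1)\le\lambda_n-\lambda+o(1).
$$

For large $\theta$, therefore, $\phi<0$ on $[0,\theta]$. By uniform convergence, the same holds far along the sequence. This proves (I).

### D.2. Late titration

Let $0<\lambda<\lambda_n$. The waiting period follows from (D.4).

Choose a bounded strategy whose ratio in (4) exceeds $\lambda$, and apply it just before the terminal time. For large $\theta$ and $m$, it is strictly better than zero. Hence the limit extremal has a positive dose. Evaluating (D.1) at $t=0$ gives $\mu=-\phi(0)\ge\lambda/2$. In particular, (D.1) shows that $x>0$ at every zero of $\phi$.

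*The limiting switching function is nonpositive.* Suppose that $(t_1,t_2)$ is a component of $\{\phi>0\}$. Both endpoints are zeros of $\phi$, since $\phi(0)<0$ and $\phi(\theta)=-1/w$. On this interval $\dot y\le1-m<0$, so $y\ge y(t_2)>0$. Therefore $\dot\phi=-g$ and $g(t_1)\le0\le g(t_2)$.

By (D.1), $d_1-\mu/x^2=g/x$ at both endpoints. However, for large $m$,

$$
\frac d{dt}\Big(d_1-\frac\mu{x^2}\Big)=\dot d_1+\frac{2\mu\dot x}{x^3}\le C-\lambda(m-1)<0 .
$$

This is a contradiction.

*The dose is delivered by titration.* On $Z=\{\phi=0\}$ we now have $g=0$ and $x^2d_1=\mu$, so $d_1\ge\lambda/2$. By (D.3), $\omega\le1+C/\lambda<m$ on $Z$ for large $m$. The control vanishes off $Z$, and it equals $\omega$ almost everywhere on $Z$ by (B.2).

Every point of $Z\cap\{\omega>0\}$ is regular, so $Z$ is connected near that point. Up to a countable set, $Z\cap\{\omega>0\}$ is thus a union of open intervals. Finitely many compact subintervals of these carry more than a fraction $1-\eta$ of the dose. Lemma 3 and weak-* convergence prove the titration assertion.

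*The strategy chatters.* Since $p_1\ge-\lambda$, downward induction in (D.2) gives $r_j+\lambda\ge\lambda e^{-L}$ on $[\theta-L,\theta]$ for $2\le j<n$. Hence

$$
d_2=-\lambda-r_2\le-\lambda e^{-L}\qquad\text{on }Z,
$$

which also completes the proof of (5).

Let $t_1\in Z$ be the first point of the support of $u$. The state is untreated up to $t_1\ge\theta-L$. Thus $f_1(t_1)\to0$ and $x(t_1)\to n^{-1/2}$ as $\theta\to\infty$, uniformly in $m$. Since $0<d_1\le C$, (D.3) gives $\omega(t_1)>0$ for large $\theta$. So $t_1$ is regular.

Near $t_1$, the set $Z$ is connected and $u>0$ almost everywhere on it. By the definition of $t_1$, for small $h$,

$$
Z\cap[t_1-h,t_1+h]=[t_1,t_1+h].
$$

Far along the sequence, $\phi(t_1-h)<0$, while Lemma 3(a) gives $\phi\equiv0$ on $[t_1+h/3,t_1+2h/3]$. The maximal interval of zeros containing this set has its left endpoint in $(t_1-h,t_1+h)$. By Lemma 3(b), the strategy chatters there.

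*Early-stage addition is harmful.* Suppose that, along a sequence as above, some Early-stage strategies were at least as good as zero. By Lemma 2, their doses would eventually be at most $2/\lambda$.

The derivative of $\Pi$ with respect to the switching time is $m\phi$, evaluated at that time. The mean value theorem would therefore give Early-stage strategies with dose at most $2/\lambda$ and with $\phi\ge0$ at the switch. Their limit contradicts (D.4) when $\theta>L+1/\lambda$, because (D.4) uses only the bound on the dose. This proves (II).

### D.3. Early-stage addition

Let $w>1$, so that $\lambda<0$, and take $\theta>1/|\lambda|$. In (3), the strategy $u\equiv1$ keeps $y\equiv0$ and has payoff $|\lambda|\theta>1$. Hence zero is not optimal.

*Structure of the limit.* The quantities $p$ and $H=f_1(\theta)$ are bounded independently of $m$. Thus $m\phi_+=H-p\cdot f\le C(\theta)$. For large $m$, it follows that $p_1=|\lambda|-\phi\ge|\lambda|/2$. Then (D.2) gives $r_j\ge0$, so $p_2\le0$ and $d_1\ge|\lambda|$.

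Suppose that $\phi(0)>0$. As long as $\phi>0$, we have $y=(1-m)t<0$, and so $\phi$ is constant. This contradicts $\phi(\theta)<0$.

Suppose that $\phi(0)<0$. Initially $u=0$, $x\sim t$ and $N=O(t^3)$, so $g>0$ for small $t>0$. While $g>0$, the function $\phi$ decreases, the state is untreated, and

$$
xg=x^2d_1+\phi(0)-\phi\ge x^2d_1 .
$$

Thus $g$ never returns to zero, and $u\equiv0$. This is also impossible.

Therefore $\phi(0)=\mu=0$. By (D.1), $\phi=0$ wherever $y\le0$, and $g\ge xd_1>0$ wherever $y>0$. So $\phi$ is strictly decreasing on each component of $\{y>0\}$, and cannot vanish at both of its ends. As $\phi(\theta)<0$, we get $\{y>0\}=(t_0,\theta]$ for some $t_0$.

On this interval $u=0$, and before it $x=N=0$. Hence $A=t_0>0$ and $\Pi=x^0(\theta-t_0)+|\lambda|t_0$. For every $t_0\in[0,\theta]$, this payoff is attained by $u=\mathbf 1_{[0,t_0]}$. So (6) will follow from (III).

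*Finite binding rates.* It suffices to prove that $q<0$ on $[0,\theta)$ far along the sequence. Then $\phi$ is strictly decreasing, the dose is positive, and $\phi(\theta)<0$, which gives (III).

Fix a small $a>0$. On $[t_0+a,\theta]$ we eventually have $g>0$, so $q<0$ on $[t_0+a,\theta)$ by (A.5). On $[0,t_0+2a]$ we eventually have

$$
x\le3a,\qquad \tfrac12\le f_1\le\tfrac32,\qquad g\ge|\lambda|x-CN. \tag{D.5}
$$

Here the last two terms of (A.2) are nonnegative, because $p_U,p_F\to0$. On the same interval,

$$
x(t)\ge c\min(t,1/\kappa),\qquad N(t)\le\int_0^tx^2 . \tag{D.6}
$$

These follow from $\dot x\ge\frac12-\kappa m\theta x$ and $\frac d{dt}\sum_{j\ge2}c_j\le x^2$. The constants do not depend on $a$.

Suppose that $t\le t_0+a$ is the first time at which $q\ge0$. On $[0,t]$, $\phi$ is strictly decreasing, so $u$ equals $m$ and then $0$, where either stage may be empty. Thus $y$ first decreases and then increases, at speed at least $1/2$.

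The bound $xs\le C/\kappa$ gives $x^2\le2y_+^2+C\min(\kappa^{-1},\kappa^{-2}y^{-2})$. Integrating with $y$ as the variable, we obtain

$$
\int_0^tx^2\le C\big(x(t)^3+\kappa^{-3/2}\big).
$$

Put $h=\kappa^{-2/5}$. Since $|\dot x|\le C$, it follows that

$$
N(t')\le C\big(x(t')^3+\kappa^{-6/5}\big)\qquad(t\le t'\le t+h).
$$

If $t'\ge1/\kappa$, (D.5) and (D.6) give $N\le C(a^2+\kappa^{-1/5})x$. If $t'<1/\kappa$, the same bound follows from $N(t')\le t'^3$. For small $a$ and large $\kappa$, we conclude that $g\ge|\lambda|x/2$ on $[t,t+h]$.

In particular, $g\ge c/\kappa$ on $[t+1/\kappa,t+2/\kappa]$. Using $\Lambda\le C\kappa$ and (A.3), we find

$$
q(t)=q(t+h)e^{-\int_t^{t+h}\Lambda}-\int_t^{t+h}g(t')e^{-\int_t^{t'}\Lambda}dt'\le Ce^{-c\kappa^{1/10}}-c\kappa^{-2}<0 .
$$

This contradiction proves (III) and completes the proof of Theorem 1. ∎

## Appendix E. Optimal strategies in the presence of dimers

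### E.1. A criterion from the untreated kinetics

Let $n=2$, and fix $\theta$ and $\mathbf k$. A superscript $0$ refers to $u\equiv0$. Note that $\dot p_1^0=g^0$.

**Lemma 5.** *Suppose that $p_1^0,d_1^0>0$ on $[0,\theta]$. Suppose also that $g^0$ has exactly one zero $t_*$, which lies in $(0,\theta)$, and that $\dot g^0(t_*)>0$. Put $w_*=1/(1-p_1^0(t_*))>1$, and let $m>\omega^0(t_*)$. For $w$ slightly larger than $w_*$ and all large $\kappa$, every optimal strategy has a titration interval and chatters at both of its ends.*

*Proof.* A reduced trajectory satisfies $\dot X=f-\dot b\,e_1$. Here $\dot b=u$ where $x>0$, and $\dot b=f_1\ge0$ almost everywhere where $x=0$. Also $b\le\min(A,\theta)$.

The only nonlinear term in $f$ is $x^2$. Differentiating $p^0\cdot(X-X^0)$ therefore gives

$$
x(\theta)-x^0(\theta)=-\int_0^\theta p_1^0\,\dot b\,dt-\int_0^\theta d_1^0(x-x^0)^2dt .
$$

The function $p_1^0$ is minimal at $t_*$. For $w>w_*$, the inequality $\Pi[u]\ge\Pi[0]$ thus implies

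$$
\int_0^\theta d_1^0(x-x^0)^2dt\le\theta\Big(\frac1{w_*}-\frac1w\Big).
$$

As $w\downarrow w_*$, the uniformly Lipschitz states of all limit extremals converge uniformly to $X^0$. Since $x^0>0$ for $t>0$, their adjoint states converge to $p^0$ on compact subsets of $(0,\theta]$. By the Lipschitz bound, they converge on all of $[0,\theta]$. Thus $\phi\to p_1^0(t_*)-p_1^0$.

Now $\omega^0(t_*)=\dot g^0(t_*)/(2d_1^0(t_*))\in(0,m)$. So, for $w$ near $w_*$, we have $\phi<0$ outside the interior of a small interval of regular times. The zero set is connected, and hence $\phi\le0$ everywhere.

A small pulse near $t_*$ is better than zero, because $1-1/w>p_1^0(t_*)$. The zero set must therefore have positive length. Lemmas 2 and 3 finish the proof. ∎

### E.2. Proof of Theorem 2

Put $d=d_1/2$. The adjoint equations include

$$
\dot p_U=\alpha^+(p_U-p_1),\qquad \dot p_F=\beta^-(p_F-p_1),\qquad \dot p_2=-2\gamma d . \tag{E.1}
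$$

In parts 1 and 2 we verify the hypotheses of Lemma 5, omitting the superscript $0$.

*Part 1.* Solving (E.1) for $p_U-p_2/2$ and $p_F-p_2/2$ gives

$$
g=(4x+\alpha^-+\beta^+)d-Q,\qquad \dot d=g+\gamma d,\qquad Q(t)=\int_t^\theta K(t'-t)\,d(t')\,dt',
$$

where

$$
K(t)=\alpha^-(\alpha^+-\gamma)e^{-\alpha^+t}+\beta^+(\beta^--\gamma)e^{-\beta^-t}.
$$

The hypothesis $k_e^-<\bar k$ says exactly that $K(0)>0$.

Let $P\to\infty$, so that $\delta\to0$. On $[0,\delta^{-1/2}]$ we have $K\asymp\delta^2$, $K'=O(\delta^3)$ and $\dot x=1-2x^2+O(\delta^{1/2})$. In particular, $x\asymp\min(t,1)$.

Put $B=4x+\alpha^-+\beta^++\gamma$, and choose $\theta$ so that $\int_0^\theta B=\frac32\log(1/\delta)$. Then $\theta=O(\log(1/\delta))$. Integrating $\dot d=Bd-Q$ backward from $d(\theta)=1$ gives

$$
\delta^{3/2}\le e^{-\int_t^\theta B}\le d(t)\le e^{-\int_t^\theta B}+C\sup Q .
$$

Hence $\sup Q\le C\delta^2(1+\theta\sup Q)$. It follows that $Q\le C\delta^2$, $\int_0^\theta d\asymp1$ and $Q(0)\ge c\delta^2$. Therefore

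$$
g(0)=O(\delta^{5/2})-Q(0)<0<g(\theta).
$$

At any zero of $g$ we have $4x\le Q/d=O(\delta^{1/2})$, so $\dot x\ge1/2$. There we also have $\dot d=\gamma d\ge0$ and $\dot Q\le C\delta^3$. Thus

$$
\dot g\ge4\dot x\,d-\dot Q\ge2\delta^{3/2}-C\delta^3>0 .
$$

So $g$ has exactly one zero, and it is simple. Finally, $p_2\ge0$ by (E.1), so $p_1\ge d>0$. Lemma 5 applies.

*Part 2.* Fix $\theta,\chi>0$. First take $\alpha^\pm=\gamma=0$, $\beta^-=\rho$ and $\beta^+=\chi\rho$, with $\rho\to\infty$. Then $d=p_1$. Comparison with the linear system $\mathrm I\rightleftharpoons\mathrm F$ gives

$$
\frac{e^{-4\theta^2}}{1+\chi}\le p_1\le1. \tag{E.2}
$$

Differentiating $g=4xp_1+\chi\rho(p_1-p_F)$ yields

$$
\dot g-\big(4x+(1+\chi)\rho\big)g=4p_1(\dot x-\rho x). \tag{E.3}
$$

The pair $(\dot x,\dot c_F)$ solves a cooperative linear system starting from $(1,0)$, and its sum is $1-2x^2$. So $0\le\dot x\le1$. Moreover, $\rho x(\sigma/\rho)\to\xi(\sigma)$ locally in $C^2$, where

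$$
\xi(0)=0,\qquad \xi'(\sigma)=\frac{1+\chi e^{-(1+\chi)\sigma}}{1+\chi}.
$$

Since $(\xi'-\xi)'<0$, and since $\dot x<\rho x$ once $\rho x>1$, the right side of (E.3) changes sign exactly once, from positive to negative.

Backward integration of (E.3) shows that $g=O(1)$ on $[0,\theta/2]$. It also gives

$$
\frac{\rho\,g(0)}{4p_1(0)}\to\int_0^\infty(\xi-\xi')e^{-(1+\chi)\sigma}d\sigma=-\chi\int_0^\infty\xi\,e^{-(1+\chi)\sigma}d\sigma<0 .
$$

After multiplication by the integrating factor in (E.3), $g$ therefore starts negative, increases, and then decreases to a positive terminal value. It has exactly one zero, which is simple.

The hypotheses of Lemma 5 persist for small positive $\alpha^\pm$ and $\gamma$. By (E.2), choosing $\theta$ and $\chi$ small makes $w_*$ arbitrarily large.

*Part 3.* If $\alpha^+=\beta^-=\gamma$, then (E.1) gives $p_U=p_F=p_2/2$ for every strategy. Hence

$$
g=(4x+\alpha^-+\beta^+)d,\qquad \dot d=g+\gamma d+\kappa sq,\qquad \dot q=g+\Lambda q .
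$$

In backward time, $(d,-q)$ solves a cooperative linear system starting from $(1,0)$. Thus $d>0$ and $q<0$ on $[0,\theta)$. So $\phi$ is strictly decreasing, and every optimal strategy is zero or Early-stage. ∎
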